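# Linear Differentiable Invariant Causal Discovery under Bounded Variance Shifts Needs Θ(d/log d) Environments for Polynomial Sample Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Differentiable Invariant Causal Discovery (DICD) learns a causal graph by least squares, with a penalty on edges that are not optimal in every environment. Its identifiability theorem changes one noise variance at a time, which takes $d+1$ environments for an unknown graph on $d$ nodes. We determine how far this number can be reduced. We study global minimizers of the DICD objective for linear Gaussian models with polynomially conditioned covariance. There are $m$ environments with $n\ge d^3$ samples each, and they rescale the noise variances by factors in $[1,2]$ chosen without knowledge of the model. When $m\to\infty$ and $m=o(d/\log d)$, the worst-case sample complexity is $16^{(1+o(1))d/m}$. Below this threshold, for every choice of environments, DICD loses a strong edge with probability tending to one, for all penalty weights at once, on dense graphs with continuously distributed edge weights. Above it, random environments succeed. Polynomial sample complexity therefore needs order $d/\log d$ environments, and that many suffice. With the non-differentiable penalty of environment invariant least squares, the base 16 becomes 4.

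## 1 Introduction

Causal discovery asks for the directed acyclic graph (DAG) that generated a data set. NOTEARS [2] turned this search into a continuous least-squares problem. Least squares, however, can prefer a wrong graph when the noise variances are unequal [3], [4].

Data from several environments offer a remedy, because causal regression coefficients stay fixed when noise distributions change [5], [6], [7]. Wang et al. [1] built this idea into NOTEARS and called the method DICD. They prove that its constrained population form identifies a linear Gaussian model if, for each non-source node, two environments differ in that node's noise variance alone. They also argue informally that the variances may change together, since a wrong graph would then look invariant only by an unlikely coincidence.

Table 1 shows such a coincidence. Every variance changes, yet the reversed edge has the same coefficient in all environments and gives a lower loss. The reason is that the noise variance of $Y$ always equals the sum of the variances of $X_1$ and $X_2$.

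**Table 1.** The model has independent sources $X_1,X_2$, with $H=-4X_1-4X_2+z_H$ and $Y=H/2+X_1+X_2+z_Y$. The last two columns give total residual variances.

| | Variances of $X_1,X_2,z_Y,z_H$ | Slope of $H$ on $Y$ | True graph | Single edge $Y\to H$ |
|---|---|---|---|---|
| $e_1$ | 1, 1, 2, 100 | 2 | 104 | 47 |
| $e_2$ | 2, 1, 3, 120 | 2 | 126 | 63 |
| $e_3$ | 1, 2, 3, 140 | 2 | 146 | 68 |

A small perturbation destroys this equality. But with about $d$ sources, a wrong graph can omit any of about $2^d$ subsets of them, while it has only $m$ equations to satisfy. We construct random models in which some subset satisfies these equations to accuracy about $2^{-d/m}$, however the environments were chosen. The DICD penalty then sees only the fourth power of this error.

Our results concern global minimizers, polynomially conditioned linear Gaussian models, and variance factors in $[1,2]$ chosen independently of the model. The contributions are:

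- **A lower bound for every design and tuning.** For $2\le m=o(d/\log d)$, DICD fails with probability $1-o(1)$ on our models at each sample size from $d^3$ to $16^{(1-o(1))d/m}$. No choice of the penalty weight helps, even one made with knowledge of the truth.
- **An upper bound.** Random environments recover every such model from $\mathrm{poly}(d,m)\,16^{d/(m-1)}$ samples. The exponents match as $m\to\infty$. At polynomial sample size, the environment count of [1] can thus be improved by a factor of order $\log d$, and no more.
- **The cost of the differentiable penalty.** Both bounds hold with base 4 for the support-indicator penalty of Fan et al. [8]. When $m\to\infty$ and $m=o(d/\log d)$, the smooth penalty doubles the exponent.

## 2 Preliminary

We fix the data model and then the estimators. Throughout, $C$ denotes an absolute constant that may change between occurrences, and $\|\cdot\|$ is the Euclidean or operator norm.

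**Assumptions.** A *model* consists of the weighted adjacency matrix $W_0\in\mathbb R^{d\times d}$ of a DAG and baseline variances $s_1,\dots,s_d>0$. A *design* is a matrix $u\in[1,2]^{m\times d}$, whose $k$-th column we write as $u_k\in\mathbb R^m$. In environment $e$,
$$X=W_0^\top X+z,\qquad z\sim\mathcal N\big(0,\operatorname{diag}(s_1u_{e1},\dots,s_du_{ed})\big).$$
Let $B=(I-W_0^\top)^{-1}$, so that $X=Bz$. The model is *$\kappa$-conditioned* if the eigenvalues of $\Sigma^\circ=B\operatorname{diag}(s)B^\top$ lie in $[1/\kappa,\kappa]$.

**Task Formulation.** We observe $n$ independent samples from each environment and wish to estimate $W_0$. Let $\Sigma_e$ be the covariance of $X$ in environment $e$, and let $\hat\Sigma_e$ be the sample second-moment matrix.

**Invariance-Penalized Least Squares.** For $q\in[0,2]$ define $\hat G^e(W)=\hat\Sigma_e(I-W)$ and
$$\hat L(W)=\frac12\sum_e\operatorname{tr}\big((I-W)^\top\hat\Sigma_e(I-W)\big),\qquad 
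\hat P(W)=\sum_e\sum_{(k,i):\,W_{ki}\ne0}|W_{ki}|^q\,\hat G^e_{ki}(W)^2 .$$
The estimator $\hat W$ is any global minimizer of
$$\hat L(W)+\lambda\hat P(W)\quad\text{over acyclic }W.\tag{1}$$
The matrix $-\hat G^e$ is the gradient of the loss in environment $e$. Hence $q=2$ gives the linear DICD objective of [1], and $q=0$ applies the penalty of [8] at every node. Minimizers exist almost surely for $n\ge d$, since the objective is coercive and lower semicontinuous on a closed set. We write $L$, $G^e$ and $P$ for the population versions.

## 3 Methodology

We first define the hard models. We then show that one linear relation among the columns of the design makes a wrong graph competitive.

### 3.1 A Family of Hard Models

**Definition 3.1.** Let $2\le m\le d/16$, $d^{-1/2}\le\rho\le1/64$ and $t=\lceil\sqrt{md}\rceil$. The distribution $\mathcal D(d,m,\rho)$ on models is as follows. Call $h=d$ the hub. Partition the other nodes uniformly at random into sets $A,J,K$ with $|A|=|J|=t$. The sources are $S=A\cup K$, and
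$$X_k=z_k\ \ (k\in S),\qquad X_h=\sum_{k\in S}\alpha_kX_k+z_h,\qquad X_j=b_jX_h+\sum_{k\in K}\beta_{kj}X_k+z_j\ \ (j\in J).$$
Draw, independently and uniformly,
$$\alpha_k\in[1,2],\qquad b_j\in[\tfrac12,\tfrac23],\qquad s_j\in[\rho,2\rho],\qquad\gamma_{kj}\in[-2\rho,-\rho]\cup[\rho,2\rho].$$
Let $\beta_{kj}$ be the root of smaller modulus of
$$\beta_{kj}(b_j\alpha_k+\beta_{kj})=\gamma_{kj}.\tag{2}$$
Finally, set $s_k=1$ for $k\in S$ and $s_h=200d$.

This distribution does not depend on the design. Given the partition, the edge weights have a joint density. The noise of the hub has the same order of variance as its signal.

We record some bounds, noting that the range of $\rho$ forces $d\ge4096$. The formula $\beta=2\gamma/(b\alpha+\sqrt{b^2\alpha^2+4\gamma})$ gives $\rho/2\le|\beta_{kj}|\le5\rho$. So the total effect of a source on $X_j$ is at most $3/2$, and
$$\operatorname{Var}_eX_j\le\tfrac49s_hu_{eh}+5d\quad(j\in J),\qquad \operatorname{Var}_eX_k\le410d\quad\text{for all }k.\tag{3}$$
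Moreover $\operatorname{tr}\Sigma^\circ\le410d^2$ and $\|(\Sigma^\circ)^{-1}\|\le\|I-W_0\|_F^2/\rho\le7d^2/\rho$. Every model in the family is therefore $d^3$-conditioned.

### 3.2 Reversing an Edge

**Definition 3.2.** An *$\varepsilon$-cancellation* consists of a node $j\in J$, a set $U\subseteq K$ and a vector $x\in\mathbb R^A$ with at most $m$ nonzero entries and $\|x\|_\infty\le\varepsilon$, such that
$$s_ju_j+\sum_{k\in U}\gamma_{kj}u_k+b_j^2\sum_{l\in A}\alpha_lx_lu_l=0.\tag{4}$$

Given a cancellation, form $W'$ from $W_0$ by changing two columns. Column $j$ becomes zero. Column $h$ becomes
$$W'_{jh}=1/b_j,\qquad W'_{kh}=-\beta_{kj}/b_j\ \ (k\in K\setminus U),\qquad W'_{lh}=x_l\ \ (l\in A),$$
with zeros elsewhere. This matrix is acyclic, with order $S,\ j,\ h,\ J\setminus\{j\}$. Put $V=s_h\sum_eu_{eh}\ge200md$.

**Lemma 3.1.** *If $\varepsilon\le d^{-1/2}$, then:*

1. *$L(W')\le V/4$, while $L(W)\ge V/2$ for every acyclic $W$ with no edge from $J$ to $h$;*
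2. *$P(W')\le4m^2\varepsilon^{2+q}$;*
3. *$\mathbb E\,\hat P(W')\le4m^2\varepsilon^{2+q}+C\big(\rho^2+\sqrt{m/d}\big)md^2/n$, where the expectation is over the samples.*

*Proof.* Under $W'$, the residual at the hub is
$$R=-\frac1{b_j}\Big(z_j+\sum_{k\in U}\beta_{kj}z_k\Big)-\sum_{l\in A}x_lz_l .$$
Thus $\operatorname{Var}_eR\le16\rho+200\rho^2d+2m\varepsilon^2\le200\rho^2d+1\le d$. The residual at $j$ is $X_j$, and every other residual has variance at most 2. By (3), the residual variances sum to at most $\frac49s_hu_{eh}+8d\le\frac12s_hu_{eh}$. If instead the hub is regressed only on sources, its residual variance is at least $s_hu_{eh}$. This proves part 1.

By (2) and (4),
$$\mathbb E_e[X_jR]=-\frac1{b_j}\Big(s_ju_{ej}+\sum_{k\in U}\gamma_{kj}u_{ek}+b_j^2\sum_{l\in A}\alpha_lx_lu_{el}\Big)=0 .$$
Also $\mathbb E_e[X_kR]=0$ for $k\in K\setminus U$, and $\mathbb E_e[X_lR]=-x_lu_{el}$ for $l\in A$. The unchanged columns have zero population penalty. So $P(W')=\sum_e\sum_l|x_l|^{2+q}u_{el}^2$, which gives part 2.

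For centered jointly Gaussian $Y,Z$, the sample mean of $YZ$ has second moment at most $(\mathbb EYZ)^2+2\operatorname{Var}(Y)\operatorname{Var}(Z)/n$. All entries of $W'$ are at most 2 in absolute value. In each environment, sampling therefore adds at most $Cd(\rho^2d+1)/n$ to the expected penalty of column $h$. It adds at most $Cd/n$ for each of the $t-1$ other nonzero columns. Summing gives part 3. ∎

Part 2 explains the exponent. The leftover error of a subset sum is moved onto edges of weight at most $\varepsilon$. Their gradients are also $O(\varepsilon)$, and the penalty multiplies the two.

## 4 Theoretical Analysis

We state the two bounds first and then outline their proofs.

**Theorem 4.1.** *Let $q\in[0,2]$, $\xi\in(0,1)$, $2\le m\le d/16$ and $d^{-1/2}\le\rho\le1/64$. Suppose that*
$$d^3\le n\le d^{-12}\,2^{(1-\xi)(2+q)d/m}.$$
*Fix any design in $[1,2]^{m\times d}$ and draw the model from $\mathcal D(d,m,\rho)$. With probability at least $1-C(\xi^{-1}\sqrt{m/d}+\rho^2)$, both of the following hold.*

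*(a) For every $\lambda\ge0$, every global minimizer of (1) has $|\hat W_{ki}|\le5d/\sqrt n$ on some edge whose true weight is at least $1/2$.*

*(b) For every $\lambda\in[0,n]$, every acyclic global minimizer of the population objective $L+\lambda P$ reverses a true edge.*

**Theorem 4.2.** *There is an absolute constant $C$ with the following property. Let $q\in[0,2]$, $d,m\ge2$, $\eta,\delta\in(0,1)$, $\kappa\ge1$ and $M=dm\kappa/(\eta\delta)$. Fix any $\kappa$-conditioned model, and draw the entries of the design independently and uniformly from $[1,2]$. If*
$$\lambda\ge M^C\,2^{(2+q)d/(m-1)}\qquad\text{and}\qquad n\ge M^C\lambda,$$
*then with probability at least $1-\delta$, every global minimizer of (1) satisfies $\|\hat W-W_0\|_F\le\eta$.*

To compare the bounds, let $n^*_q(d,m)$ be the least $n\ge d^3$ for which some design and some rule for choosing $\lambda$ achieve the following. For every $d^3$-conditioned model, with probability at least $1/2$, all global minimizers of (1) are entrywise within $1/4$ of $W_0$. The design may be random but may not depend on the model. The rule for $\lambda$ may use the data.

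**Corollary 4.3.** *Let $d\to\infty$. If $2\le m=o(d/\log d)$, then*
$$(2+q-o(1))\,\frac dm\ \le\ \log_2n_q^*(d,m)\ \le\ (2+q+o(1))\,\frac d{m-1}.$$
*For $2\le m\le d$, we have $n^*_q(d,m)=d^{O(1)}$ if and only if $m=\Omega(d/\log d)$.*

*Proof.* For $m\le d$, Theorem 4.2 gives $\log_2n_q^*\le(2+q)d/(m-1)+O(\log d)$. For the lower bound, fix $\xi$, take $\rho=d^{-1/2}$ and average Theorem 4.1 over the design. For each $n$ in its range, some model has success probability $o(1)$, because $1/2-5d/\sqrt n>1/4$. Now let $\xi\to0$. Finally, if $m$ is not $\Omega(d/\log d)$, then $m=o(d/\log d)$ along a subsequence, and there the lower bound is superpolynomial. ∎

The proof of Theorem 4.1 has three steps, carried out in Appendix A. The first concerns arbitrary vectors with random signs. It is what allows the design to be arbitrary.

**Lemma 4.1.** *Let $y_1,\dots,y_\ell\in\mathbb R^r$ satisfy $\|y_i\|_\infty\le\Lambda$, let $\varepsilon>0$, and let $\sigma$ be uniform on $\{\pm1\}^\ell$. Call $i$ cancellable if $\|\sigma_iy_i+\sum_{k\in U}\sigma_ky_k\|_\infty\le\varepsilon$ for some $U\subseteq\{1,\dots,i-1\}$. The expected number of indices that are not cancellable is at most $r\log_2(1+\ell\Lambda/\varepsilon)$.*

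The second step turns this average statement into one that holds with high probability for some child of the hub.

**Lemma 4.2.** *Let $\varepsilon,\xi\in(0,1)$ satisfy $m\log_2(1+d^2/\varepsilon)\le(1-\xi)d$. For every design, a model drawn from $\mathcal D(d,m,\rho)$ has an $\varepsilon$-cancellation with probability at least $1-12\xi^{-1}\sqrt{m/d}$.*

The third step shows that any matrix keeping the true edges of the hub pays a penalty for sampling noise. This lets $W'$ win on both terms of (1), so that $\lambda$ becomes irrelevant.

**Lemma 4.3.** *Fix a design and a model from Definition 3.1, and let $n\ge d^3$. With probability at least $1-Cm/d$:*

1. *$0.9L(W)\le\hat L(W)\le1.1L(W)$ for all $W$;*
2. *$\hat P(W)\ge md^2/n$ for every acyclic $W$ that has no edge from $J$ to $h$ and satisfies $|W_{kh}|>5d/\sqrt n$ for all $k\in S$.*

Theorem 4.2 follows from a quantitative form of identifiability, proved in Appendix B.

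**Lemma 4.4.** *Take the model and random design of Theorem 4.2. For $\tau\in(0,1)$ put*
$$\theta=\Big(\frac{\delta}{d\,2^d}\Big)^{1/(m-1)},\qquad\varepsilon=\frac{\tau^2\theta}{400\kappa^5\sqrt d}.$$
*With probability at least $1-\delta/2$, every $W$ with zero diagonal and $\min(|W_{ki}|,|G^e_{ki}(W)|)\le\varepsilon$ for all $e,k,i$ satisfies*
$$L(W)-L(W_0)\ge\frac m{2\kappa}\|W-W_0\|_F^2-2m\kappa^2d^{3/2}\tau.\tag{5}$$

Letting $\tau,\delta\to0$ shows that, with two random environments, $W_0$ is almost surely the unique minimizer of $L$ among acyclic matrices with $P=0$. So the informal claim of [1] is correct for exact constraints and exact covariances. Theorem 4.1 shows that realizing it through (1) can take exponentially many samples.

## 5 Related Work

**Invariance penalties.** Invariance of regressions across environments underlies [5], [6] and [7]. The closest results to ours are those of Wang et al. [1] and Fan et al. [8]. The latter prove finite-sample guarantees for a single response once the penalty weight exceeds a model-dependent critical value, and they note that two environments can suffice. Our results quantify the worst-case dependence on $d$ and $m$ for variance shifts.

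The product of coefficients and gradients also appears in CoCo [9]. Its authors observe that this product has at most $2^p$ zeros in one environment with $p$ covariates. Lemma 4.4 uses an approximate version of that observation. Methods that also require invariant residual variances, such as [10], are not covered here.

**Limits of invariant learning.** Rosenfeld et al. [11] show, in a latent Gaussian model, that invariant risk minimization can need more environments than there are spurious dimensions. Kamath et al. [12] exhibit failures of its practical form and its sensitivity to sampling. Goddard et al. [13] bound the error probability of invariant causal prediction from below. Gu et al. [14] prove that deciding whether a nontrivial invariant set exists is NP-hard. Our obstruction is statistical, persists under exact global optimization, and occurs where two generic environments already identify the graph.

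The closest work in spirit is that of Uhler et al. [15], who show that near-violations of faithfulness are common although exact violations have measure zero. We know of no earlier bound exponential in $d/m$ for the estimators (1).

**Other uses of variance changes.** Our lower bound is not information-theoretic. The columns of $I-W_0$ are eigenvectors of $\Sigma_1^{-1}\Sigma_2$, a fact behind classical source separation [16]. Bi et al. [17] obtain polynomial sample complexity for separating Gaussian sources with separated variance profiles from a fixed number of environments. Montagna [18] identifies nonlinear graphs from two auxiliary environments under Gaussian noise and further regularity conditions.

**Subset sums.** The scale $2^{-d/m}$ is familiar from random number partitioning and vector balancing [19], [20]. Lemma 4.1 adapts the entropy and pigeonhole method of discrepancy theory [21]. Lemma 4.2 uses barycentric spanners [22] and a leave-one-out argument as in [23].

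## 6 Conclusion and Future Work

For polynomially conditioned linear Gaussian models with variance factors in $[1,2]$, two random environments identify the graph. The DICD estimator nevertheless needs order $d/\log d$ model-independent environments to reach polynomial sample complexity. Its worst-case exponent is asymptotically $4d/m$ when $m\to\infty$ and $m=o(d/\log d)$.

Several questions remain. For fixed $m$, our exponents differ by the factor $m/(m-1)$. The hard graphs have in-degree of order $d$, and we make no lower-bound claim for sparse graphs or for environments tailored to a known graph. The constants are not optimized, so the lower bound does not reach the graph sizes in the experiments of [1]. The nonlinear version of DICD is also left open.

## Appendix A: Proof of Theorem 4.1

**Proof of Lemma 4.1.** Cover $[-\ell\Lambda,\ell\Lambda]^r$ by at most $(1+\ell\Lambda/\varepsilon)^r$ disjoint half-open cubes of side $2\varepsilon$. Let $Z$ be the cube containing $\sum_i\sigma_iy_i$. With $\mathsf H$ denoting entropy in bits, the chain rule gives
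$$\ell-r\log_2(1+\ell\Lambda/\varepsilon)\le\mathsf H(\sigma\mid Z)=\sum_i\mathsf H(\sigma_i\mid Z,\sigma_{i+1},\dots,\sigma_\ell).$$

Suppose the realized values of $Z,\sigma_{i+1},\dots,\sigma_\ell$ do not determine $\sigma_i$. Then some $\sigma'$ has the same cube and the same later signs as $\sigma$, but $\sigma'_i\ne\sigma_i$. The two signed sums differ by $2\sum_{k:\sigma_k\ne\sigma'_k}\sigma_ky_k$, which has sup norm at most $2\varepsilon$. The largest index in this sum is $i$, so $i$ is cancellable.

The $i$-th conditional entropy is therefore at most the probability that $i$ is cancellable. Summing over $i$ proves the lemma. ∎

**Proof of Lemma 4.2.** Put $\mu=\sqrt{m/d}$ and $c=\xi/4$. We must bound the failure probability by $3\mu/c$, so we may assume $3\mu\le c$. Then $2t+1\le3\mu d\le cd$, and hence $|K|\ge(1-c)d$.

*Step 1: coordinates.* Every finite family in $\mathbb R^m$ contains a *spanner*: a basis of its span in which every member has coordinates in $[-1,1]$. Indeed, a basis of largest volume has this property by Cramer's rule.

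Let $N=K\cup J$. Call $k\in N$ *covered* if $u_k$ is a combination of $(u_l)_{l\in A}$ with coefficients in $[-1,1]$. Pick $k$ uniformly from $N$. Given the set $A\cup\{k\}$, the node $k$ is uniform in it, and it is covered unless it belongs to a fixed spanner of that set. So $k$ is uncovered with probability at most $m/(t+1)\le\mu$. By Markov's inequality, at most $cd$ nodes are uncovered, except with probability $\mu/c$.

Condition on such an $A$, and let $A_0\subseteq A$ index a spanner of $(u_l)_{l\in A}$. For covered $k$, let $y_k\in\mathbb R^{A_0}$ be the coordinate vector of $u_k$ in this basis. Then $|A_0|\le m$ and $\|y_k\|_\infty\le t$.

*Step 2: a bound for every ordering.* Let $(\gamma_k)_{k\in N}$ be auxiliary independent variables, uniform on $[-2\rho,-\rho]\cup[\rho,2\rho]$. For covered $j$ and $Q\subseteq N\setminus\{j\}$, let $p_j(Q)$ be the probability that no set $U$ of covered nodes of $Q$ satisfies
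$$\Big\|\gamma_jy_j+\sum_{k\in U}\gamma_ky_k\Big\|_\infty\le\varepsilon/4.\tag{6}$$
For uncovered $j$, put $p_j(Q)=1$. The function $p_j$ is nonincreasing in $Q$.

Take any ordering $v_1,v_2,\dots$ of $N$ and write $Q_i=\{v_1,\dots,v_i\}$. Condition on the moduli $|\gamma_k|$ and apply Lemma 4.1 to the vectors $|\gamma_k|y_k$ of the covered nodes, in this order, with $\Lambda=2\rho t$ and accuracy $\varepsilon/4$. Since $8\rho td\le d^2$, averaging over the moduli gives
$$\sum_{i\ge0}p_{v_{i+1}}(Q_i)\le cd+m\log_2(1+d^2/\varepsilon)\le(1-3c)d.\tag{7}$$

*Step 3: a random ordering.* Order $N$ uniformly at random, and let $J$ be its last $t$ nodes. This gives the partition its correct law. Let $F_i$ be the average of $p_j(Q_i)$ over $j\in N\setminus Q_i$. Then
$$D=\sum_{i=0}^{|K|-1}\big(F_i-p_{v_{i+1}}(Q_i)\big)$$
is a sum of martingale differences bounded by 1, so $\mathbb ED^2\le d$.

If $F_i>1-c$ for all $i<|K|$, then (7) gives $D\ge(1-c)^2d-(1-3c)d\ge cd$. By Chebyshev's inequality, this has probability at most $1/(c^2d)\le\mu/c$.

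Otherwise, let $i<|K|$ be the first index with $F_i\le1-c$, and condition on $v_1,\dots,v_i$. The set $J$ is then a uniform $t$-subset of $N\setminus Q_i$, and $Q_i\subseteq K$. Monotonicity and Maclaurin's inequality for elementary symmetric means give
$$\mathbb E\prod_{j\in J}p_j(K)\le\mathbb E\prod_{j\in J}p_j(Q_i)\le F_i^{\,t}\le(1-c)^t\le\frac1{ct}\le\frac\mu c.$$

*Step 4: the cancellation.* Event (6) is unchanged when all signs are flipped. So $p_j(K)$ is unchanged when $\gamma_j$ is conditioned to be positive. Under that conditioning, $(\gamma_j,(\gamma_k)_{k\in K})$ has the law of $(s_j,(\gamma_{kj})_{k\in K})$. Given the partition, the latter vectors are independent over $j\in J$.

Hence, outside an event of total probability at most $3\mu/c$, there are a covered $j\in J$ and a set $U\subseteq K$ of covered nodes such that
$$\bar y=s_jy_j+\sum_{k\in U}\gamma_{kj}y_k\quad\text{satisfies}\quad\|\bar y\|_\infty\le\varepsilon/4 .$$
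Put $x_l=-\bar y_l/(b_j^2\alpha_l)$ for $l\in A_0$, and $x_l=0$ otherwise. Then (4) holds, and $\|x\|_\infty\le\varepsilon$ because $b_j^2\alpha_l\ge1/4$. ∎

**Proof of Lemma 4.3.** We have $\mathbb E\|\Sigma_e^{-1/2}\hat\Sigma_e\Sigma_e^{-1/2}-I\|_F^2=d(d+1)/n$. By Markov's inequality and $n\ge d^3$, the relations $0.9\Sigma_e\preceq\hat\Sigma_e\preceq1.1\Sigma_e$ hold for all $e$, except with probability $200m/d$. They imply part 1. They also imply
$$0.9I\preceq(\hat\Sigma_e)_{SS}\preceq2.2I\quad\text{for all }e.\tag{8}$$

Event (8) depends only on the samples of the sources. Condition on source samples that satisfy it. Let $\hat\alpha_e$ be the least-squares coefficient vector of $X_h$ on $X_S$ in environment $e$. The vectors $\hat\alpha_e-\alpha$ are independent centered Gaussians with covariances $s_hu_{eh}((\hat\Sigma_e)_{SS})^{-1}/n$. These covariances lie between $(90d/n)I$ and $(450d/n)I$. We draw two consequences.

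First, $\sum_e\mathbb E\|\hat\alpha_e-\alpha\|^2\le450m/d$. So, except with probability $Cm/d$,
$$\|\hat\alpha_e-\alpha\|_\infty\le1/4\quad\text{for all }e.\tag{9}$$

Second, for every $w\in\mathbb R^S$,
$$\sum_e\|\hat\alpha_e-w\|^2\ge\frac12\sum_{i\le m/2}\|\hat\alpha_{2i-1}-\hat\alpha_{2i}\|^2 .$$
The right side stochastically dominates $(90d/n)\chi^2_\nu$, where $\nu=\lfloor m/2\rfloor|S|\ge0.23md$. By Chebyshev's inequality, $\chi^2_\nu\ge\nu/2$ except with probability $8/\nu$. Outside an event of that probability,
$$\sum_e\|\hat\alpha_e-w\|^2\ge10md^2/n\quad\text{for all }w.\tag{10}$$

Now let $W$ be as in part 2, and let $w=(W_{kh})_{k\in S}$. Column $h$ of $W$ is supported on $S$, so $(\hat G^e_{kh}(W))_{k\in S}=(\hat\Sigma_e)_{SS}(\hat\alpha_e-w)$. By (8),
$$\hat P(W)\ge0.8\,\min_{k\in S}|w_k|^q\sum_e\|\hat\alpha_e-w\|^2 .$$
If all $|w_k|\ge1/2$, then (10) makes this at least $2md^2/n$. Otherwise (9) and $\alpha_k\ge1$ give $\|\hat\alpha_e-w\|\ge1/4$ for every $e$. Since $5d/\sqrt n\le1$ and $q\le2$, we then get
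$$\hat P(W)\ge0.8\cdot\frac{25d^2}n\cdot\frac m{16}\ge\frac{md^2}n.\qquad∎$$

**Proof of Theorem 4.1.** Put $\varepsilon=n^{-1/(2+q)}\le d^{-3/4}$. The upper bound on $n$ gives
$$m\log_2(1+d^2/\varepsilon)\le\frac m{2+q}\log_2(d^{12}n)\le(1-\xi)d .$$
By Lemma 4.2, an $\varepsilon$-cancellation exists except with probability $12\xi^{-1}\sqrt{m/d}$. Condition on a model that has one. The resulting matrix $W'$ does not depend on the samples.

For (b), let $\lambda\le n$. Lemma 3.1 gives $L(W')+\lambda P(W')\le V/4+4m^2<V/2$. By the same lemma, every population minimizer must have an edge from $J$ to $h$.

For (a), Lemma 3.1 and Markov's inequality give $\hat P(W')\le md^2/n$, except with probability $C(\rho^2+\sqrt{m/d})$. Assume this and the conclusions of Lemma 4.3.

Let $W$ be acyclic, with $|W_{kh}|>5d/\sqrt n$ for all $k\in S$ and $W_{hj}\ne0$ for all $j\in J$. By acyclicity, $W$ has no edge from $J$ to $h$. Therefore
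$$\hat L(W')\le0.275V<0.45V\le\hat L(W),\qquad\hat P(W')\le md^2/n\le\hat P(W).$$
So $W$ does not minimize (1) for any $\lambda\ge0$. Every minimizer thus has an entry of size at most $5d/\sqrt n$ on one of the edges $k\to h$ or $h\to j$. All these edges have true weight at least $1/2$. ∎

## Appendix B: Proof of Theorem 4.2

We first note some consequences of $\kappa$-conditioning. Let $\mathbf e_i$ denote a standard basis vector. The spectrum of each $\Sigma_e$ lies in $[1/\kappa,2\kappa]$. The vector $v=(I-W_0)\mathbf e_k$ has norm at least 1, and $s_k=v^\top\Sigma^\circ v\le\Sigma^\circ_{kk}$. So $s_k\in[1/\kappa,\kappa]$. The factorizations of $\Sigma^\circ$ and its inverse then give $\|B\|\le\kappa$ and $\|I-W_0\|\le\kappa$.

**Proof of Lemma 4.4.** For a node $i$ and a vector $w$ with $w_i=0$, define
$$g_e(w)=\Sigma_e(\mathbf e_i-w),\qquad a(w)=B^\top(\mathbf e_i-w),\qquad\phi_e(w)=w^\top g_e(w).$$
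The residual $X_i-w^\top X$ equals $a(w)^\top z$, and
$$\phi_e(w)=\sum_l\big(B_{il}-a_l(w)\big)\,a_l(w)\,s_lu_{el}.$$
If $j$ is a child of $i$, then $B_{ij}=0$. So the coefficient of $u_{ej}$ in $\phi_e(w)$ is $-s_ja_j(w)^2$.

*Step 1: a union bound.* For $T\subseteq\{1,\dots,d\}\setminus\{i\}$, let $w^T$ be the population regression vector of $X_i$ on $X_T$ in environment 1, padded with zeros. Since $(w^T)^\top\Sigma_1w^T\le(\Sigma_1)_{ii}$, we have $\|w^T\|\le\sqrt2\kappa$.

Condition on environment 1, which fixes all these vectors, and put $\zeta=48\kappa^4\sqrt d\,\varepsilon$. Suppose $|a_j(w^T)|\ge\tau/2$ for some child $j$ of $i$. For each $e\ge2$, the uniform variable $u_{ej}$ then has a coefficient of modulus at least $\tau^2/(4\kappa)$ in $\phi_e(w^T)$. Thus
$$\Pr\big(|\phi_e(w^T)|\le\zeta\big)\le8\kappa\zeta/\tau^2\le\theta .$$
These events are independent over $e$, and there are $d\,2^{d-1}$ pairs $(i,T)$. So, with probability at least $1-\delta/2$, every pair satisfies
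$$\max_e|\phi_e(w^T)|\le\zeta\ \Longrightarrow\ |a_j(w^T)|<\tau/2\ \text{ for all children }j\text{ of }i.\tag{11}$$

*Step 2: rounding to a regression vector.* Let $W$ satisfy the hypothesis of the lemma, and let $w$ be its $i$-th column. Put $T=\{k:|w_k|>\varepsilon\}$. The entries of $g_1(w)$ indexed by $T$ are at most $\varepsilon$ in modulus, and
$$(\Sigma_1)_{TT}(w^T-w)_T=g_1(w)_T+(\Sigma_1)_{TT^c}\,w_{T^c}.$$
Hence
$$\|w-w^T\|\le(1+\kappa+2\kappa^2)\sqrt d\,\varepsilon\le4\kappa^2\sqrt d\,\varepsilon\le\frac{\tau^2}{100\kappa^3}.$$
In particular $\|w\|\le2\kappa$ and $\|g_e(w)\|\le6\kappa^2$.

The hypothesis gives $|\phi_e(w)|\le\varepsilon(\|w\|_1+\|g_e(w)\|_1)\le8\kappa^2\sqrt d\,\varepsilon$. Also,
$$|\phi_e(w)-\phi_e(w^T)|=\big|(w-w^T)^\top\Sigma_e(\mathbf e_i-w-w^T)\big|\le40\kappa^4\sqrt d\,\varepsilon .$$
So $|\phi_e(w^T)|\le\zeta$ for all $e$. By (11) and $\|B\|\le\kappa$, we obtain $|a_j(w)|\le\tau$ for every child $j$ of $i$.

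*Step 3: the loss.* Write $a=a(w)$, and let $w_0$ be the $i$-th column of $W_0$. The $i$-th coordinate of $(I-W_0)a=\mathbf e_i-w$ reads $a_i-1=\sum_j(W_0)_{ij}a_j$. Therefore $|a_i-1|\le\kappa\sqrt d\,\tau$. Since $a-\mathbf e_i=B^\top(w_0-w)$,
$$\begin{aligned}\operatorname{Var}_e(a^\top z)-s_iu_{ei}&=2(a_i-1)s_iu_{ei}+(w-w_0)^\top\Sigma_e(w-w_0)\\&\ge\|w-w_0\|^2/\kappa-4\kappa^2\sqrt d\,\tau .\end{aligned}$$
Summing over $e$ and $i$ and dividing by two gives (5). ∎

**Proof of Theorem 4.2.** Apply Lemma 4.4 with $\tau=\eta^2/(12\kappa^3d^{3/2})$. Its parameter satisfies $1/\varepsilon\le M^{O(1)}2^{d/(m-1)}$.

Let $\Delta=\max_e\|\hat\Sigma_e-\Sigma_e\|$. We have
$$\mathbb E\|\hat\Sigma_e-\Sigma_e\|_F^2=\frac{(\operatorname{tr}\Sigma_e)^2+\operatorname{tr}\Sigma_e^2}n\le\frac{8\kappa^2d^2}n.$$
So $\Delta^2\le16m\kappa^2d^2/(\delta n)$ with probability at least $1-\delta/2$. Work on this event and the event of Lemma 4.4. If the constant $C$ is large enough, the assumptions on $\lambda$ and $n$ give
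$$\lambda\ge\frac{8md\kappa}{\varepsilon^{2+q}},\qquad\Delta\le\frac{\varepsilon}{6\kappa\sqrt d}\le\frac{\eta^2}{30d\kappa^3},\qquad\psi:=\lambda md\kappa^4\Delta^2\le\frac{\eta^2}{3\kappa}.\tag{12}$$
In particular, $\frac12\Sigma_e\preceq\hat\Sigma_e\preceq\frac32\Sigma_e$.

The matrix $G^e(W_0)$ vanishes on the true edges, whose weights are at most $\kappa$ in modulus. Also $\|I-W_0\|_F^2\le d\kappa^2$. Hence $\lambda\hat P(W_0)\le\psi$. Since $L(W_0)\le md\kappa$, any minimizer satisfies
$$\hat L(\hat W)+\lambda\hat P(\hat W)\le\hat L(W_0)+\psi\le2md\kappa.\tag{13}$$

As $\hat\Sigma_e\succeq I/(2\kappa)$, inequality (13) gives $\|I-\hat W\|_F^2\le8d\kappa^2$. The entries of $\hat G^e(\hat W)$ and $G^e(\hat W)$ therefore differ by at most $3\kappa\sqrt d\,\Delta\le\varepsilon/2$.

Suppose that $|\hat W_{ki}|>\varepsilon$ and $|G^e_{ki}(\hat W)|>\varepsilon$ for some $e,k,i$. Then $\lambda\hat P(\hat W)>\lambda\varepsilon^{2+q}/4\ge2md\kappa$, contradicting (13). So $\hat W$ satisfies the hypothesis of Lemma 4.4, and (5) holds for it.

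On the other hand, (13) gives
$$L(\hat W)-L(W_0)\le\psi+\frac{m\Delta}2\big(\|I-\hat W\|_F^2+\|I-W_0\|_F^2\big)\le\psi+5md\kappa^2\Delta .$$
Combining this with (5) and (12),
$$\|\hat W-W_0\|_F^2\le4\kappa^3d^{3/2}\tau+\frac{2\kappa\psi}m+10d\kappa^3\Delta\le\eta^2 .\qquad∎$$
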